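\documentclass[10pt,a4paper]{article}
\usepackage{geometry,amsmath,amsthm,amssymb,algorithm,algpseudocode,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand\1{{\mathbf 1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\app}{approx}
\DeclareMathOperator{\adapt}{adapt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Optimal Approximation Guarantees for Min-max-min Robust Optimization and
K-Adaptability under Objective Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well the min-max-min robust problem can be approximated when the number $k$ of
prepared solutions is smaller than the dimension $n$. Suppose that feasible solutions have at
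most $p$ ones and that all costs lie in an interval of length $D$. We give a deterministic
oracle-polynomial algorithm with additive error at most
$D\min\{p(n-k)/n,\ \frac12\sqrt{p(n-k)/k}\}$. When $k$ is a fixed fraction of $n$, this lowers
the known guarantee from order $p$ to order $\sqrt p$. We show that the new guarantee is then
optimal up to a constant factor, both as a bound on the loss from using only $k$ solutions and,
unless $\mathrm{NP}=\mathrm{ZPP}$, among all polynomial-time algorithms. For $k$ close to $n$
and every polynomial growth rate of $p$, we construct instances whose loss matches the guarantee
up to a factor $n^{o(1)}$. We also prove that already for $k=n-1$ it is NP-hard to achieve
additive error $D/24$. The results carry over to $k$-adaptability, where they give the order of
the number of policies needed for a given relative error.

\vspace{0.1cm}
\noindent\textit{Robust Optimization, Min-max-min, K-adaptability, Approximation, Hardness}
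\end{abstract}

\section{Introduction}
Routes, schedules and emergency plans often have to be prepared before their costs are known. A
single plan that is safe in every scenario can be expensive, while only a limited number of plans
can be kept ready. \textit{Min-max-min robust optimization}, introduced by Buchheim and Kurtz
\cite{BK}, models this situation. Given feasible solutions $X\subseteq\{0,1\}^n$ and a convex set
$U$ of cost vectors, one prepares $k$ solutions and uses the cheapest of them once the costs are
revealed. The same idea, applied to the second stage of a two-stage robust problem, is called
\textit{$k$-adaptability} \cite{BC,HKW}.

The min-max-min problem is oracle-polynomial for $k\ge n$ and NP-hard for fixed $k$ \cite{BK}.
Exact methods for small $k$ and budgeted uncertainty can be found in \cite{CGKP,TG}. The study of
intermediate values of $k$ was started by Kurtz \cite{K24}, and his guarantees are the ones we
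improve. Suppose that all costs lie in $[m_\infty,M_\infty]$ and that all solutions have between
$\underline p$ and $\bar p$ ones. He showed that keeping the $k$ heaviest solutions of an optimal
convex combination has additive and relative error at most
\begin{equation}\label{eq:old}
(M_\infty\bar p-m_\infty\underline p)\,\frac{n-k}{k+1}
\qquad\text{and}\qquad
\frac{M_\infty\bar p}{m_\infty\underline p}\cdot\frac{n-k}{k+1},
\end{equation}
respectively. He deduced that every fixed additive error can be achieved in oracle-polynomial time
if $n-k$ is fixed and $\bar p=O(n^{1-\delta})$ with $\delta>0$. For $k=qn$ and
$\underline p=\bar p$ he obtained the factor $1+\eps$ when $q\ge1-O(\eps)$, and noted that his
method does not reach an arbitrary fixed $q$. The later work \cite[Theorem 7]{K26} treats
non-linear objectives and replaces $(n-k)/(k+1)$ by $\ln(n/k)$, which leaves the order for $k=qn$
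unchanged. We are not aware of better general guarantees or of matching lower bounds.

Our results are stated in terms of $D:=M_\infty-m_\infty$ and
\[
\Delta(n,k,p):=\min\left\{\frac{p(n-k)}{n},\ \frac12\sqrt{\frac{p(n-k)}{k}}\right\}.
\]

\paragraph*{Contributions}
\begin{itemize}
\item We give a deterministic algorithm with additive error $D\Delta(n,k,\bar p)$. It improves
both bounds in \eqref{eq:old} (Theorem \ref{thm:upper}). For every fixed $q\in(0,1)$ it yields an
approximation scheme for $k=\lceil qn\rceil$, provided that $\underline p\to\infty$.
\item We show that $D\Delta$ is, up to a constant factor, the worst-case loss from using only $k$
solutions for all $k\le qn$ and $p\le n/2$ (Theorem \ref{thm:gap}).
\item For all $k\ge n/2$ we match $D\Delta$ up to a factor $n^{o(1)}$, along sequences of
dimensions that realize every polynomial growth rate of $p$ (Theorem \ref{thm:close}).
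\item For $n^\gamma\le k\le qn$ we prove that no polynomial-time algorithm improves our guarantee
by more than a constant factor unless $\mathrm{NP}=\mathrm{ZPP}$ (Theorem \ref{thm:hard}). For
bounded $p$ this rules out an approximation scheme unless $\mathrm P=\mathrm{NP}$.
\item For every fixed $l\ge1$ we prove that additive error $D/24$ is NP-hard to achieve for
$k=n-l$ (Theorem \ref{thm:nminus}). So the tractability result of \cite{BK} already fails at
$k=n-1$, and the sparsity assumption of \cite{K24} cannot be dropped.
\item For a fixed cost range we show that $\Theta(n/(1+\eps^2p))$ policies are necessary and
sufficient to approximate two-stage robust problems within $1+\eps$ (Corollary \ref{cor:policies}).
\end{itemize}

Several of our tools are classical. For $k$ bounded away from $n$, the order of our upper bound
can also be derived from Maurey's approximate Carath\'eodory theorem \cite{Pisier} and the
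Cauchy--Schwarz inequality; see \cite{RR} for other norms. Euclidean estimates which vanish as $k$
approaches the dimension appear in \cite{BF,Tin}. Our algorithm combines the threshold weights of
\cite{FC} with pivotal sampling \cite{DT}, made deterministic by pipage rounding \cite{AS}. The
main work lies in the lower bounds. They use a Kashin-type embedding by sign matrices
(cf.\ \cite{LPRTV}) and a covering argument in the spirit of Maurey. Amplifying a hardness gap by
Hadamard matrices goes back to \cite{CNN}, and Theorem \ref{thm:nminus} is a gap version, for
binary vectors, of the hardness of degeneracy testing \cite{CKM,FLM}.

Section \ref{sec:prelim} fixes the setting and Section \ref{sec:alg} presents the algorithm.
Sections \ref{sec:lower} and \ref{sec:hard} contain the lower bounds and the hardness results.
Section \ref{sec:adapt} treats $k$-adaptability and Section \ref{sec:concl} concludes.

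\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $\1$ for the all-ones vector, $e_i$ for the unit vectors and
$\Sigma_N=\{\lambda\in\R^N_+:\1^\top\lambda=1\}$. A vector is $k$-sparse if it has at most $k$
non-zero entries.

\subsection{Min-max-min robust optimization}
Throughout, $0\le m_\infty<M_\infty$ are rational and $U\subseteq[m_\infty,M_\infty]^n$ is
non-empty, compact and convex. These componentwise bounds are the ones used in the proofs of
\cite{K24}. We put $\bar c=(M_\infty+m_\infty)/2$ and assume
$1\le\underline p\le\|x\|_1\le\bar p$ for all $x\in X$. The problem is
\begin{equation}\label{eq:M}\tag{M$^3(k)$}
\opt(k):=\min_{x^1,\dots,x^k\in X}\ \max_{c\in U}\ \min_{i\in[k]}\ c^\top x^i .
\end{equation}
Let $f(x)=\max_{c\in U}c^\top x$. By the minimax theorem, the objective value of $x^1,\dots,x^k$
is the minimum of $f$ over their convex hull.

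We use two results of \cite{BK}. First, $\opt(n)=\min_{x\in\conv X}f(x)$. Second, given linear
optimization oracles for $X$ and $U$ and an accuracy $\eta>0$, one can compute
$x^1,\dots,x^n\in X$ and $\lambda\in\Sigma_n$ with $f(\sum_i\lambda_ix^i)\le\opt(n)+\eta$ in time
polynomial in $n$ and the encoding lengths of $M_\infty$ and $\eta$. As in \cite{K24} we state
guarantees for $\eta=0$. In general they hold with $\opt(n)+\eta$ in place of $\opt(n)$.

\subsection{Two-stage robust optimization and $k$-adaptability}
Let $Z$ be a set of first-stage decisions with costs $d^\top x\ge0$, and let
$\emptyset\ne Y(x)\subseteq\{0,1\}^n$ be the second-stage solutions for $x\in Z$. Assuming that the
minima are attained, define
\[
\opt(2RO)=\min_{x\in Z}\max_{\xi\in U}\min_{y\in Y(x)}d^\top x+\xi^\top y,\qquad
\adapt(k)=\min_{\substack{x\in Z\\ y^1,\dots,y^k\in Y(x)}}\max_{\xi\in U}\min_{i\in[k]}
d^\top x+\xi^\top y^i .
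\]
Here $\underline p$ and $\bar p$ bound the number of ones of the second-stage solutions.

\section{Approximation algorithm for min-max-min robust optimization}\label{sec:alg}
This section and the next two address the following questions in turn.
\begin{enumerate}[RQ1.]
\item By how much can the guarantees \eqref{eq:old} be improved?
\item How large can $\opt(k)-\opt(n)$ be?
\item Can an efficient algorithm do better when it is compared with $\opt(k)$ instead of $\opt(n)$?
\end{enumerate}

Algorithm \ref{alg} starts from the same convex combination as the algorithm in \cite{K24}.
Instead of discarding the light solutions, it shifts weight between them until each has weight
$0$ or $\tau$. With the notation of the algorithm, the shifts are guided by one of the functions
\begin{align*}
\Phi_1(\mu)&=\bar c\,\1^\top A(\mu-\lambda)
+\frac D2\sum_{i\in I}p_i\Big(\lambda_i+\mu_i-\frac{2\lambda_i\mu_i}{\tau}\Big),\\
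\Phi_2(\mu)&=\bar c\,\1^\top A(\mu-\lambda)
+\frac D4\sqrt{\frac nV}\Big(V+\|A(\mu-\lambda)\|_2^2+\sum_{i\in I}p_i\mu_i(\tau-\mu_i)\Big).
\end{align*}

\begin{algorithm}
\caption{Approximation algorithm for \eqref{eq:M}}\label{alg}
\textbf{Input:} $k\in[n]$, the bounds $m_\infty,M_\infty$, oracles for $X$ and $U$
\begin{algorithmic}[1]
\State Compute $A=(x^1,\dots,x^n)$ with columns in $X$ and $\lambda\in\Sigma_n$ with
$f(A\lambda)=\opt(n)$. If $\lambda$ is $k$-sparse, return the $x^i$ with $\lambda_i>0$.
\State Find $\tau\in(0,1/k]$ with $\sum_i\min\{\lambda_i/\tau,1\}=k$. Set $p_i=\|x^i\|_1$,
$I=\{i:\lambda_i<\tau\}$ and $V=\sum_{i\in I}p_i\lambda_i(\tau-\lambda_i)$.
\State Let $\Phi\in\{\Phi_1,\Phi_2\}$ have the smaller value at $\lambda$, and set $\mu=\lambda$.
\While{there are distinct $i,j\in I$ with $\mu_i,\mu_j\in(0,\tau)$}
\State Replace $\mu$ by the endpoint with the smaller value of $\Phi$ of the segment
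\[\{\mu+t(e_i-e_j):\ \mu_i+t\in[0,\tau],\ \mu_j-t\in[0,\tau]\}.\]
\EndWhile
\State \textbf{Return:} the $x^i$ with $\mu_i>0$.
\end{algorithmic}
\end{algorithm}

The sum in Step 2 is continuous in $\tau$, exceeds $k$ for small $\tau$, and is at most $k$ for
$\tau=1/k$. So $\tau$ exists, and it is found by sorting. Some $\lambda_i$ lies in $(0,\tau)$,
hence $V>0$. Every iteration fixes a further entry at $0$ or $\tau$, so there are at most $n$
iterations. Each comparison involves a single square root and can be done exactly. Thus the
algorithm is oracle-polynomial. Let $\app(k)$ be the objective value of its output.

\subsection{Additive and multiplicative approximation guarantees}
\begin{lemma}\label{lem:round}
If Algorithm \ref{alg} reaches Step 2, then its final vector $\mu\in\Sigma_n$ is $k$-sparse and
\[
f(A\mu)\le f(A\lambda)+D\min\left\{V/\tau,\ \tfrac12\sqrt{nV}\right\}.
\]
\end{lemma}
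\begin{proof}
Let $a=n-|I|$. The equation $\sum_{i\in I}\mu_i=(k-a)\tau$ holds initially and is preserved. It
is therefore impossible that exactly one entry lies in $(0,\tau)$. At the end, $k-a$ entries in
$I$ equal $\tau$ and the others vanish, so $\mu$ is $k$-sparse.

The function $\Phi_1$ is affine. Along $\mu+t(e_i-e_j)$ the function $\Phi_2$ is quadratic, and
the coefficient of $t^2$ is a positive multiple of
$\|x^i-x^j\|_2^2-p_i-p_j=-2(x^i)^\top x^j\le0$. Hence $\Phi$ is concave on each segment and never
increases. The initial values are $\Phi_1(\lambda)=DV/\tau$ and $\Phi_2(\lambda)=\frac D2\sqrt{nV}$.

For the final $\mu$ put $w=A(\mu-\lambda)$. Since $\|c-\bar c\1\|_\infty\le D/2$ on $U$,
\[
f(A\mu)-f(A\lambda)\le\bar c\,\1^\top w+\tfrac D2\|w\|_1 .
\]
The right-hand side is at most $\Phi_1(\mu)$, because
$\|w\|_1\le\sum_{i\in I}p_i|\mu_i-\lambda_i|$ and the bracket in $\Phi_1$ equals
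$|\mu_i-\lambda_i|$ for $\mu_i\in\{0,\tau\}$. It is also at most $\Phi_2(\mu)$, because
$\|w\|_1\le\sqrt n\|w\|_2\le\frac12\sqrt{n/V}\,(V+\|w\|_2^2)$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $k\in[n]$, Algorithm \ref{alg} satisfies
\[
\app(k)\le\opt(n)+D\,\Delta(n,k,\bar p).
\]
If $m_\infty>0$, then also $\app(k)\le(1+\eps_k)\opt(n)$, where
\[
\eps_k:=\frac{D}{m_\infty}\min\left\{\frac{\Delta(n,k,\bar p)}{\underline p},\
\frac12\sqrt{\frac{n}{k\underline p}}\right\}.
\]
Both bounds remain true with $\opt(k)$ in place of $\opt(n)$.
\end{theorem}
\begin{proof}
We may assume that Step 2 is reached. With $a=n-|I|$, the Cauchy--Schwarz inequality gives
\[
\frac V{\bar p}\le\sum_{i\in I}\lambda_i(\tau-\lambda_i)
\le(k-a)\tau^2-\frac{(k-a)^2\tau^2}{n-a}
=\tau^2(n-k)\frac{k-a}{n-a}\le\tau^2(n-k)\frac kn .
\]
As $\tau\le1/k$, we get $V/\tau\le\bar p(n-k)/n$ and $nV\le\bar p(n-k)/k$. The additive bound
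follows from Lemma \ref{lem:round} and $\app(k)\le f(A\mu)$.

Next let $P=\sum_i\lambda_ip_i\ge\underline p$. Then $\opt(n)\ge m_\infty P$ and
$V\le\tau P\le P/k$. So the error is at most
$D\min\{\Delta(n,k,\bar p),\frac12\sqrt{nP/k}\}$, and we divide by $m_\infty P$. The last claim
holds since $\opt(n)\le\opt(k)$.
\end{proof}

Since $D\bar p\le M_\infty\bar p-m_\infty\underline p$, the first term of $\Delta$ already makes
these bounds at least as good as \eqref{eq:old}. The second term replaces the quantity
$\bar p(n-k)/k$ by its square root.

\paragraph*{Ranges for $k$ with given approximation guarantee}
If $\underline p=\bar p=p$, then $\eps_k\le\eps$ whenever
\begin{equation}\label{eq:range}
k\ge\frac{n}{1+4p\,(\eps m_\infty/D)^2}.
\end{equation}
For spanning trees, perfect matchings and tours in complete graphs we have $p=\Theta(\sqrt n)$.
For a fixed cost range, $O(\sqrt n/\eps^2)$ solutions then suffice, whereas \eqref{eq:old}
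requires $(1-O(\eps))n$.

\paragraph*{Complexity}
Now let $k,\underline p,\bar p$ be functions of $n$.
\begin{corollary}\label{cor:ptas}
Fix $m_\infty$, $M_\infty$ and $\eps>0$. In oracle-polynomial time, \eqref{eq:M} can be solved
\begin{enumerate}[a)]
\item up to additive error $\eps$, if $\bar p\,(n-k)/n\to0$;
\item up to a factor $1+\eps$, if $m_\infty>0$ and $k\underline p/n\to\infty$. This includes
$k=\lceil qn\rceil$ for every fixed $q\in(0,1)$ when $\underline p\to\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
For large $n$ apply Theorem \ref{thm:upper}. The finitely many other dimensions are solved by
enumeration, as in \cite{K24}. Membership of $x$ in $X$ is tested by an oracle call with costs
$\1-2x$.
\end{proof}

\section{Lower bounds on the approximation guarantee}\label{sec:lower}
Call an instance \emph{$p$-uniform} if all $x\in X$ have exactly $p$ ones and $U$ is a polytope.
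All our lower bounds use such instances. Since they have $\opt(k)\le M_\infty p$, an additive
lower bound of order $D\Delta$ also matches $\eps_k$ when $M_\infty/m_\infty$ is fixed. The first
lemma turns $\ell_1$-distances into worst-case costs.

\begin{lemma}\label{lem:embed}
Let all $x\in X$ have exactly $p$ ones, let $R\subseteq\{x\in\R^n_+:\1^\top x=p\}$ be a non-empty
polytope, and let the uncertainty set be
\[
U_R=\left\{\bar c\1+\tfrac D2w:\ w\in[-1,1]^n,\ w^\top x\le0\text{ for all }x\in R\right\}.
\]
Then $f(y)=\bar cp$ for $y\in R$, and $f(y)\ge\bar cp+\frac D4\min_{x\in R}\|y-x\|_1$ for
$y\in\conv X$.
\end{lemma}
\begin{proof}
The first claim holds because $w=0$ is feasible. By the minimax theorem there is $v\in[-1,1]^n$
with $v^\top y-h=\min_{x\in R}\|y-x\|_1$, where $h=\max_{x\in R}v^\top x\in[-p,p]$. The vector
$w=\frac12(v-\frac hp\1)$ is feasible and satisfies $w^\top y=\frac12(v^\top y-h)$.
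\end{proof}

\subsection{The case where $k$ is at most a fraction of $n$}
We need binary matrices that expand $\ell_1$-distances. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:matrix}
There is an absolute constant $\kappa>0$ with the following property. Let $1\le N\le n-2$ and
$1\le p\le n/2$ be integers and $\delta=1-N/n$. In polynomial time one can sample a matrix
$A\in\{0,1\}^{n\times N}$ with exactly $p$ ones in each column such that, with probability at
least $1/2$,
\begin{equation}\label{eq:expand}
\|Az\|_1\ge\kappa\delta^2\min\big\{p,\sqrt{pn/N}\big\}\,\|z\|_1
\qquad\text{for all $z$ with }\1^\top z=0 .
\end{equation}
If $p$ is bounded by a constant, such a matrix can be constructed deterministically.
\end{lemma}

For $N\le2k$ the minimum in \eqref{eq:expand} is at least $\Delta(n,k,p)$.

\begin{theorem}\label{thm:gap}
For all $1\le k\le n-3$ and $1\le p\le n/2$ there is a $p$-uniform instance with
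\[
\opt(k)-\opt(n)\ge\frac{\kappa}{48}\Big(1-\frac kn\Big)^3D\,\Delta(n,k,p).
\]
\end{theorem}
\begin{proof}
Let $\theta=1-k/n$ and $N=k+\min\{k,\lfloor(n-k)/2\rfloor\}$. Then $N\le\min\{2k,n-2\}$,
$1-N/n\ge\theta/2$ and $(N-k)/N\ge\theta/3$. Let $X$ consist of the columns of a matrix $A$ from
Lemma \ref{lem:matrix} that satisfies \eqref{eq:expand}, and let $\lambda=\1/N$. Every $k$-sparse
$\mu\in\Sigma_N$ has $\|\mu-\lambda\|_1\ge\theta/3$, and hence
$\|A\mu-A\lambda\|_1\ge\kappa\theta^3\Delta(n,k,p)/12$. Apply Lemma \ref{lem:embed} with
$R=\{A\lambda\}$.
\end{proof}

\subsection{The case where $k$ is close to $n$}
Theorem \ref{thm:gap} relies on a linear number of spare coordinates and becomes weak for
$k=n-o(n)$. In that range we use a square matrix and non-uniform weights.

\begin{theorem}\label{thm:close}
Let $u\ge2$ be a power of two, let $g,r\ge1$ be integers, and put $n=g(2u-1)^r$ and $p=u^r$. For
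every $k=n-l$ with $1\le l\le n/2$ there is a $p$-uniform instance with
\[
\opt(k)-\opt(n)\ge
\frac{D\,\Delta(n,k,p)}{\min\big\{4l,\ \sqrt{\min\{g,u\}}\,(8\ln n)^{r+6}\big\}} .
\]
\end{theorem}

The denominator is bounded for fixed $l$. It is polylogarithmic for all $l$ in the dense case
$g=r=1$, where $p=(n+1)/2$. For any $\alpha\in(0,1]$ and $t\to\infty$, take
$r=\lceil\sqrt{\ln t}\,\rceil$, the largest $u$ with $(2u)^r\le t^\alpha$, and
$g=\lfloor t/(2u-1)^r\rfloor$. Then $t/2\le n\le t$, $p=n^{\alpha+o(1)}$, and the denominator is
$n^{o(1)}$ for all $l$. So both terms of $\Delta$ have the right exponents.

We first describe the matrix. Put $b=2u-1$ and $L=8\ln n$, so that $L\ge8$. Let $S$ be the
$b\times b$ binary matrix of inner products modulo $2$ of the non-zero vectors in
$\F_2^{\log_2(2u)}$. Its rows and columns have $u$ ones and $S^2=\frac u2(\mathrm{Id}+\1\1^\top)$.
Therefore $T:=uS^{-1}=2S-\1\1^\top$ has entries $\pm1$.

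Index the coordinates by $[b]^r\times[g]$, that is, by $g$ \emph{copies} of each \emph{word} in
$[b]^r$. Let $S_i$ and $T_i$ apply $S$ and $T$ to the $i$-th letter of the word. Let $\Pi_i$ be a
permutation matrix which permutes the copies of each word among themselves. Define
\[
B=T_r\Pi_r\cdots T_1\Pi_1,\qquad A=pB^{-1}=\Pi_1^{-1}S_1\cdots\Pi_r^{-1}S_r .
\]
We view $B$ as a network with $n$ nodes on each of the levels $0,\dots,r$. The nodes on level $0$
are the \emph{inputs}. The signed arcs from level $i-1$ to level $i$ are the non-zero entries of
$T_i\Pi_i$. They form disjoint complete bipartite graphs with $b$ entry nodes and $b$ exit nodes,
which we call the \emph{gates} of layer $i$.

Only layer $i$ changes the $i$-th letter, so a path is determined by its first node and by the
level and word of its last node. Hence $B$ has entries in $\{0,\pm1\}$. For the same reason $A$ is
binary, with $u^r=p$ ones per column. For a node $v$, let $a_v\in\{0,\pm1\}^n$ record the signs of
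the paths from $v$ to level $r$. There are $n(r+1)\le n^2$ such vectors, and they include the
columns of $B$.

\begin{lemma}\label{lem:load}
The $\Pi_i$ can be chosen so that the following holds for every set $I$ of at most $g$ inputs.
Let the load of a gate be the number of its entry nodes that are reachable from $I$. Then in each
layer the loads that exceed $L$ sum to at most $4|I|\ln n$.
\end{lemma}
\begin{proof}
Choose the permutations uniformly and independently for all words and layers. Fix
$I\ne\emptyset$ and a layer $i$, and condition on $\Pi_1,\dots,\Pi_{i-1}$. A gate of layer $i$
receives one uniformly random copy of each of $b$ words that differ only in letter $i$. An input
reaches at most one of the $bg$ nodes on level $i-1$ with these words, since letter $i$ has not
been changed yet. So the load $\ell$ is a sum of independent Bernoulli variables with
$\E\ell\le|I|/g\le1$. Let $Y=\ell$ if $\ell>L$ and $Y=0$ otherwise. As $n\ge3$,
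\[
\E e^Y\le1+e^{-L}\,\E e^{2\ell}\le1+n^{-8}e^{e^2-1}\le1+1/n .
\]
The entries of independent random permutations of fixed vectors are negatively associated
\cite{JP}. The variables $e^Y$ of different gates are non-negative increasing functions of
disjoint sets of such entries. Thus $\E\exp(\sum Y)\le\prod\E e^Y\le e$, and $\sum Y$ exceeds
$4|I|\ln n$ with probability at most $en^{-4|I|}$. Summing over all $I$ and $i$ gives at most
$re/(n^3-1)<1$.
\end{proof}

Fix such permutations. The next lemma shows that $B$ maps an $\ell_1$-ball to a set with a small
cover.

\begin{lemma}\label{lem:net}
Let $s\in[n]$, $d=\max\{1,s/g\}\cdot\min\{g,2bL^r\}$ and
$\mathcal K=\{Bw/(2L\sqrt d):\|w\|_1\le s\}$. There is a set $\mathcal N$ of at most $\exp(rsL^2)$
points such that each point of $\mathcal K$ has $\ell_\infty$-distance at most $1$ from
$\mathcal N$.
\end{lemma}
\begin{proof}
Fix $w$ with $\|w\|_1\le s$. We first show that $Bw$ has $\ell_\infty$-distance at most
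$L\sqrt d$ from the span of at most $rsL$ vectors $a_v$.

Give input $j$ the mass $\min\{|w_j|,1\}/\max\{1,s/g\}$. The total mass is at most
$s':=\min\{s,g\}$. Call a node \emph{heavy} if the inputs that reach it have total mass at least
$L$. If we draw $s'$ inputs independently with probabilities proportional to mass, a given heavy
node is reached by none of them with probability at most $e^{-L}=n^{-8}$. Hence some set $I$ of at
most $s'$ inputs reaches all heavy nodes. In every gate with more than $L$ heavy entry nodes,
delete these nodes. By Lemma \ref{lem:load}, at most $4rs\ln n=rsL/2$ nodes are deleted.

Let $d_i$ be the largest mass that reaches a node on level $i$ in the remaining network. Each gate
retains at most $L$ heavy entry nodes, so $d_0\le1$ and $d_i\le Ld_{i-1}+bL$. This gives
$d_r\le2bL^r$, and clearly $d_r\le g$. The signed path matrix $B'$ of the remaining network
therefore has entries in $\{0,\pm1\}$ and satisfies
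\[
\sum_j(B'_{ij})^2\min\{|w_j|,1\}\le d\qquad\text{for all }i .
\]
Splitting each destroyed path at its first deleted node shows that the columns of $B-B'$ lie in
the span of the $a_v$ with $v$ deleted.

Round the $w_j$ independently to adjacent integers $\tilde w_j$ with $\E\tilde w_j=w_j$. The
variance of $\tilde w_j$ and the probability of $\tilde w_j\ne0$ are both at most
$\min\{|w_j|,1\}$. So $\tilde w$ is $2s$-sparse with probability at least $1/2$. By Bernstein's
inequality and $d\ge1$, a given entry of $B'(w-\tilde w)$ exceeds $L\sqrt d$ in absolute value
with probability at most $2\exp(-L^2/(2+2L/3))\le2n^{-8}$. Hence some $2s$-sparse $\tilde w$ has
$\|B'(w-\tilde w)\|_\infty\le L\sqrt d$. The claim follows from $2s+rsL/2\le rsL$ and
\[
Bw=B\tilde w+(B-B')(w-\tilde w)+B'(w-\tilde w).
\]

Points of $\mathcal K$ have $\ell_\infty$-norm at most $n/2$. So each of them is within $1/2$ of a
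point of norm at most $n$ in one of at most $n^{2rsL}$ subspaces of dimension at most $rsL$. By
the usual volume bound, the ball of radius $n$ in such a subspace has a $1/2$-net of size at most
$(1+4n)^{rsL}\le n^{3rsL}$. The union of these nets has at most $n^{5rsL}\le\exp(rsL^2)$ points.
\end{proof}

It remains to choose the weights. We give them an exponential lower tail. A perturbation that
brings many weights close to zero is then likely to make some weight negative.

\begin{proof}[Proof of Theorem \ref{thm:close}]
Let $X$ consist of the columns of $A$ and let $R=\{A\lambda\}$ for some $\lambda\in\Sigma_n$. By
Lemma \ref{lem:embed}, $\opt(k)-\opt(n)$ is at least $\frac D4\min_\mu\|A(\lambda-\mu)\|_1$, where
$\mu\in\Sigma_n$ has at least $l$ zero entries. Write $\Delta=\Delta(n,k,p)$.

The entries of $A^{-1}=B/p$ are at most $1/p$ in absolute value. For $\lambda=\1/n$ this gives
$\|A(\lambda-\mu)\|_1\ge p\|\lambda-\mu\|_\infty\ge p/n\ge\Delta/l$, which proves the bound with
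denominator $4l$. If $l<2rL^2$, then $4l\le L^{r+6}$ and we are done.

Otherwise apply Lemma \ref{lem:net} with $s=\lfloor l/(2rL^2)\rfloor$, so that
$|\mathcal N|\le e^{l/2}$. Let $\zeta_1,\dots,\zeta_n$ be independent with distribution function
$F(t)=(2^{t/2}-1)/n$ on $[0,2\log_2(n+1)]\subseteq[0,L]$. Then $F(t+2)\le2F(t)+1/n$ for all real
$t$. For $y\in\mathcal N$ consider the event
\[
\mathcal E_y:\qquad\zeta_i\ge y_i-1\text{ for all }i,\quad\text{and}\quad
\zeta_i\le y_i+1\text{ for at least $l$ indices }i .
\]
Let $W_i$ be $0$, $2$ or $1$ according to whether $\zeta_i$ lies below, in or above
$[y_i-1,y_i+1]$. Then $\E W_i=1+F(y_i+1)-2F(y_i-1)\le1+1/n$, and $\prod_iW_i\ge2^l$ on
$\mathcal E_y$. So $\mathcal E_y$ has probability at most $e2^{-l}$. Since $l\ge128$, we have
$e^{l/2}\cdot e2^{-l}<1$, and we can fix $\zeta>0$ for which no $\mathcal E_y$ occurs.

Put $\sigma=\1^\top\zeta\le nL$ and $\lambda=\zeta/\sigma$. For $\mu$ as above,
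$z=\sigma(\lambda-\mu)$ satisfies $z\le\zeta$, with equality in at least $l$ entries. If $z$ were
within distance $1$ of some $y\in\mathcal N$, then $\mathcal E_y$ would occur. Hence
$z\notin\mathcal K$, which means that $2L\sqrt d\,\|Az\|_1/p>s$. Using $s\ge l/(4rL^2)$,
$g\ge n/(2^rp)$ and $2b\le4u$, we obtain
\[
\|A(\lambda-\mu)\|_1\ge\frac{ps}{2nL^2\sqrt d}
=\frac{p\,\min\{s,\sqrt{sg}\}}{2nL^2\sqrt{\min\{g,2bL^r\}}}
\ge\frac{\min\{pl/n,\sqrt{pl/n}\}}{16\,rL^4(2L)^{r/2}\sqrt{\min\{g,u\}}} .
\]
The last numerator is at least $\Delta$, because $k\ge n/2$. Finally, $L\ge8$ and $r\le2^r$ give
$64\,rL^4(2L)^{r/2}\le L^{r+6}$.
\end{proof}

\section{Hardness of approximation}\label{sec:hard}
The previous section leaves open whether an algorithm can come much closer to $\opt(k)$ than to
$\opt(n)$. We now exclude this in both regimes considered in \cite{K24}. The bounds
$m_\infty<M_\infty$ are arbitrary but fixed. In our reductions $X$ is an explicit list, and $R$ is
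a linear image of a polytope with polynomially many inequalities. By linear programming duality,
$U_R$ has an extended formulation of polynomial size. So both oracles, and the evaluation of a
solution, take polynomial time.

\subsection{The case where $k$ is at most a fraction of $n$}
\begin{theorem}\label{thm:hard}
Fix $\gamma>0$ and $q\in(0,1)$. Let $k=k(n)$ and $p=p(n)$ be computable in polynomial time, with
$n^\gamma\le k\le qn$ and $1\le p\le n/2$ for large $n$. Unless $\mathrm{NP}=\mathrm{ZPP}$, no
polynomial-time algorithm finds, for all $p$-uniform instances of \eqref{eq:M}, a solution of
value less than
\[
\opt(k)+\frac{\kappa}{375}(1-q)^3D\,\Delta(n,k,p).
\]
For bounded $p$ the same holds unless $\mathrm P=\mathrm{NP}$.
\end{theorem}
\begin{proof}
H{\aa}stad's proof of the $7/6$ bound for vertex cover \cite{Has} shows that, for every small
$\eta>0$, it is NP-hard to distinguish graphs on $\nu$ vertices with a vertex cover of size at
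most $(3/4+\eta)\nu$ from those whose covers all have size at least $(7/8-\eta)\nu$. We only use
the thresholds $4\nu/5$ (yes-instances) and $5\nu/6$ (no-instances).

Given such a graph, choose $n$ polynomial in $\nu$ with $K:=\min\{k,n-k\}\ge5\nu$. Take
$5\lfloor K/(5\nu)\rfloor$ disjoint copies of the graph. Together they have $\nu'\in[K/2,K]$
vertices. Add $k-4\nu'/5$ new vertices, each with a loop. The resulting graph has $N=k+\nu'/5$
vertices. For a yes-instance it has a cover of size at most $k$, and for a no-instance all its
covers have size at least $k+\nu'/30$. Moreover,
\[
N\le\min\{2k,n-2\},\qquad1-N/n\ge\tfrac45(1-q),\qquad\nu'/N\ge\tfrac14(1-q).
\]
Sample $A$ by Lemma \ref{lem:matrix}, let $X$ consist of its columns, and let $U=U_R$ with $R=AQ$,
where
\[
Q=\{\lambda\in\Sigma_N:\ \lambda_v+\lambda_w\ge1/N\text{ for every edge or loop }\{v,w\}\}.
\]
This polytope is non-empty, since it contains $\1/N$.

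For a yes-instance, the uniform distribution on a cover of size at most $k$ lies in $Q$. So
$\opt(k)=\bar cp$ for every outcome $A$.

For a no-instance, let $\lambda\in Q$ and let $\mu\in\Sigma_N$ be $k$-sparse. The vertices with
$\lambda_v\ge1/(2N)$ form a cover, and $\mu$ vanishes on at least $\nu'/30$ of them. Hence
$\|\lambda-\mu\|_1\ge\nu'/(60N)\ge(1-q)/240$. If \eqref{eq:expand} holds, Lemma \ref{lem:embed}
gives
\[
\opt(k)\ge\bar cp+\frac D4\cdot\kappa\,\frac{16}{25}(1-q)^2\Delta(n,k,p)\cdot\frac{1-q}{240}
=\bar cp+\frac{\kappa}{1500}(1-q)^3D\,\Delta(n,k,p).
\]
This estimate can be improved by a factor of four. First, $\lambda-\mu$ has sum zero, so its norm
is twice the norm of its positive part, and we have counted only the positive part. Second,
$N\le n$ and $N\le k+(n-k)/5$ are not needed in full to compare the minimum in \eqref{eq:expand}
with $\Delta$: the Appendix proves \eqref{eq:expand} with $2\kappa$ in place of $\kappa$. Thus
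$\opt(k)\ge\bar cp+\frac{\kappa}{375}(1-q)^3D\,\Delta(n,k,p)$.

Run the supposed algorithm, and accept if its solution has value below the last bound. Every
yes-instance is accepted, and every no-instance is rejected with probability at least $1/2$. So
$\mathrm{NP}\subseteq\mathrm{coRP}$, which implies $\mathrm{NP}=\mathrm{ZPP}$. For bounded $p$ the
reduction is deterministic.
\end{proof}

This settles the case of a fixed fraction $q$, which was left open in \cite{K24}.

\begin{corollary}
Fix $q\in(0,1)$ and $0<m_\infty<M_\infty$, and let $p(n)\le n/2$ be non-decreasing. If
$p(n)\to\infty$, then $p$-uniform instances with $k=\lceil qn\rceil$ admit an oracle-polynomial
approximation scheme. Otherwise they do not, unless $\mathrm P=\mathrm{NP}$.
\end{corollary}
\begin{proof}
The first part is Corollary \ref{cor:ptas}. If $p$ is bounded, it is eventually constant. Then
$\opt(k)\le M_\infty p$ is bounded and $\Delta(n,k,p)$ stays away from zero. Apply Theorem
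\ref{thm:hard} with $(1+q)/2$ in place of $q$.
\end{proof}

\subsection{The case where $k$ is close to $n$}
\begin{theorem}\label{thm:nminus}
For every fixed $l\ge1$ it is NP-hard to solve \eqref{eq:M} with $k=n-l$ up to additive error
$D/24$.
\end{theorem}
\begin{proof}
It suffices to treat $l=1$, since we can append $l-1$ zero coordinates. We reduce from the
directed Hamiltonian path problem with a given start vertex. By prefixing a path, assume that the
digraph has $2^{a-1}-1$ vertices with $a\ge4$. Split each vertex into an in-copy and an out-copy
joined by an arc. This gives an equivalent instance $G$ with $\nu=2^a-2\ge14$ vertices. It is
bipartite with classes $V_0,V_1$ of equal size, and its start vertex, the \emph{root}, lies in
$V_0$. Let $K\supseteq G$ be the digraph with all arcs between $V_0$ and $V_1$ in both directions.

\emph{The instance.} Identify $V_0\cup V_1$ with $\F_2^a\setminus\{0,*\}$, where $*$ is some
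non-zero vector. For an arc $e=(v,w)$ of $K$ with $w\in V_i$, let $\psi_e:\F_2^a\to\{0,1\}$ be the
indicator of $\{*,v\}\cup(V_i\setminus\{w\})$. This set has $2^{a-1}$ elements. Let $\psi_0$ be the
indicator of any $2^{a-1}$ vertices.

The coordinates are the non-zero pairs $(\alpha,\beta)\in\F_2^a\times\F_2^{5a}$, so
$n=2^{6a}-1$. Let $A$ have as columns the functions $\psi_e(\alpha)$ for $e\in K$, the function
$\psi_0(\alpha)$, and the $n-\nu-1$ linear forms $\chi:\F_2^a\times\F_2^{5a}\to\{0,1\}$ that depend
on $\beta$. All these functions vanish at the origin and have $p=(n+1)/2$ ones. Let $X$ consist of
all columns except the $\psi_e$ with $e\notin G$.

For a vector $z$ of column weights, let $d_v$ be the net inflow at $v$ of its arc weights, and let
$t_i$ be the total weight of the arcs entering $V_i$. Then
\begin{equation}\label{eq:flow}
\sum_ez_e\psi_e(*)=t_0+t_1,\qquad\sum_ez_e\psi_e(v)=t_i-d_v\quad(v\in V_i).
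\end{equation}
Take any Hamiltonian path of $K$ from the root, and put the flow values $\nu-1,\nu-2,\dots,1$ on
its arcs. This flow $\varphi^*$ has net inflow $1$ at all vertices other than the root, and its
values sum to $\Theta=\nu(\nu-1)/2$. Define
\[
\lambda_e=\frac{\varphi^*_e}{3\Theta},\qquad\lambda_0=\frac13,\qquad
\lambda_\chi=\frac1{3(n-\nu-1)} .
\]
By \eqref{eq:flow}, the point $A\lambda$ does not depend on the chosen path. Let $U=U_R$ with
$R=\{A\lambda\}$.

If $G$ has a Hamiltonian path from the root, then $A\lambda$ is a convex combination of
$(\nu-1)+1+(n-\nu-1)=n-1$ elements of $X$, so $\opt(n-1)=\bar cp$. It remains to show that
$\opt(n-1)\le\bar cp+D/24$ forces such a path. In that case Lemma \ref{lem:embed} yields convex
weights $\mu$ on at most $n-1$ elements of $X$ such that $z=\mu-\lambda$ and $y=Az$ satisfy
$\|y\|_1\le1/6$. Put $y(0,0)=0$.

\emph{All linear forms are used.} By orthogonality of characters,
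$\sum_{\alpha,\beta}y(\alpha,\beta)(-1)^{\chi(\alpha,\beta)}=-(n+1)z_\chi/2$. Thus
$|z_\chi|\le1/(3(n+1))<\lambda_\chi$, and so $\mu_\chi>0$.

\emph{The arc weights are nearly balanced.} Let $\bar y(\alpha)$ be the average of
$y(\alpha,\beta)$ over $\beta$. Then $\sum_\alpha|\bar y(\alpha)|\le\omega:=\nu^{-5}/6$. Each
$\chi$ has average $1/2$ for every $\alpha$, so \eqref{eq:flow} gives
\[
\bar y(0)=\tfrac12\sum_\chi z_\chi,\qquad\bar y(*)=\bar y(0)+t_0+t_1,\qquad
\bar y(v)=\bar y(0)+z_0\psi_0(v)+t_i-d_v\quad(v\in V_i).
\]
The entries of $z$ sum to zero, so $z_0=-\bar y(0)-\bar y(*)$. It follows that $|z_0|\le\omega$,
$|t_0+t_1|\le\omega$ and $|t_i-d_v|\le2\omega$. In particular $\mu_0>0$, so $\mu$ uses at most
$\nu-1$ arcs. Summing $t_i-d_v$ over $V_i$ and using $\sum_{v\in V_i}d_v=2t_i-(t_0+t_1)$, we get
$(\nu/2-2)|t_i|\le(\nu+1)\omega$. Hence $|t_i|\le3\omega$ and $|d_v|\le5\omega$.

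\emph{The arcs form a Hamiltonian path.} Consider the flow $\varphi_e=3\Theta\mu_e$ in $G$, and
let $\eta=2\nu^{-3}\ge15\Theta\omega$. Its net inflow at each vertex other than the root is within
$\eta$ of $1$, and its values sum to $\Theta$ up to $\eta$. Every non-empty vertex set without the
root therefore has positive net inflow. So all vertices are reachable from the root in the support
of $\varphi$. Having at most $\nu-1$ arcs, the support is a spanning arborescence.

The flow on each arc equals the size of the subtree below it, up to $\nu\eta$. These sizes add up
to the sum of the depths of all vertices. This integer differs from $\Theta$ by at most
$\nu^2\eta<1$, so it equals $\nu(\nu-1)/2$. Only a path has this sum of depths.
\end{proof}

\section{Approximation guarantees for $k$-adaptability problems}\label{sec:adapt}
\begin{theorem}\label{thm:adapt}
Let $k\in[n]$, and let $x\in Z$ have two-stage objective value $v(x)$. Algorithm \ref{alg},
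applied to $Y(x)$, returns at most $k$ policies whose objective value together with $x$ is at most
$v(x)+D\Delta(n,k,\bar p)$, and at most $(1+\eps_k)v(x)$ if $m_\infty>0$. In particular,
\[
\adapt(k)\le\opt(2RO)+D\Delta(n,k,\bar p),\qquad\adapt(k)\le(1+\eps_k)\opt(2RO).
\]
Theorems \ref{thm:gap}, \ref{thm:close}, \ref{thm:hard} and \ref{thm:nminus} hold with $\adapt(k)$
and $\opt(2RO)$ in place of $\opt(k)$ and $\opt(n)$.
\end{theorem}
\begin{proof}
By the minimax theorem, $v(x)-d^\top x$ is the value $\opt(n)$ of the min-max-min problem over
$Y(x)$. Apply Theorem \ref{thm:upper} and $d^\top x\ge0$. For the lower bounds take $Z=\{0\}$ and
$Y(0)=X$.
\end{proof}

\begin{corollary}\label{cor:policies}
Fix $0<m_\infty<M_\infty$. There is $\eps_0>0$ such that the following holds for $0<\eps\le\eps_0$,
$n\ge6$ and $1\le p\le n/2$. The least $k$ with $\adapt(k)\le(1+\eps)\opt(2RO)$ on all instances
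with $\underline p=\bar p=p$ is $\Theta(n/(1+\eps^2p))$.
\end{corollary}
\begin{proof}
The upper bound is \eqref{eq:range}. For $k\le n/2$, Theorem \ref{thm:gap} gives an instance with
relative gap at least $\kappa'\min\{1,\sqrt{n/(pk)}\}$, where $\kappa'>0$ depends only on
$M_\infty/m_\infty$. For $\eps<\kappa'$ we thus need $k\ge\min\{n/2,\ \kappa'^2n/(\eps^2p)\}$.
\end{proof}

\begin{example}[Facility Location]
The facility location example of \cite{K24} has $n=10^5$, $p=1000$ and costs in $[784,1020]$. For
a relative error of $5\%$, the relative bound in \eqref{eq:old} requires more than $96{,}000$
policies. By \eqref{eq:range}, $900$ policies suffice.
\end{example}

\section{Conclusion}\label{sec:concl}
The quantity $D\Delta(n,k,p)$ describes the price of preparing only $k$ solutions, and a
deterministic rounding procedure attains it. When $k$ is a fixed fraction of $n$, it is also the
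threshold of efficient approximation, up to a constant factor. Without sparsity, the problem
becomes hard to approximate additively as soon as $k$ drops from $n$ to $n-1$.

Some questions remain. When $n-k$ is unbounded but $o(n)$, our lower bound loses a factor
$n^{o(1)}$, is proved only for the dimensions of Theorem \ref{thm:close}, and has no matching
hardness result. Theorem \ref{thm:hard} does not cover $k=n^{o(1)}$. Finally, our lower bounds use
specially constructed sets $X$ and $U$, so better guarantees may hold for particular combinatorial
problems or for budgeted uncertainty.

\section*{Appendix}
\subsection*{Proof of Lemma \ref{lem:matrix}}
We take $\kappa=1/720000$ and prove \eqref{eq:expand} with the constant $2\kappa=1/360000$, as
used in Theorem \ref{thm:hard}.

\emph{Step 1: one block.} Let $b'=b+1\ge2$ be a power of two and let $h\ge1$ be an integer. We
sample $G\in\{0,1\}^{(b+h)\times b}$ such that, with probability at least $1/2$,
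\begin{equation}\label{eq:block}
\|Gz\|_1\ge\frac{h}{5000\sqrt b}\,\|z\|_1\qquad\text{for all }z\in\R^b .
\end{equation}
Let $H$ be the Sylvester--Hadamard matrix of order $b'$, and let $C$ be an $h\times b'$ matrix of
independent uniform signs with rows $C_i$. Put
\[
\mathcal T=\{x\in\R^{b'}:\|x\|_2=1,\ \|Hx\|_1\le h/2500\},\qquad
Y=\sup_{x\in\mathcal T}\big|\,\|Cx\|_1-\E\|Cx\|_1\big|,
\]
with $Y=0$ if $\mathcal T$ is empty. Symmetrization and contraction
\cite[Lemma 6.3 and Theorem 4.12]{LT} give $\E Y\le4\,\E\sup_{x\in\mathcal T}|v^\top x|$, where
$v=\sum_i\epsilon_iC_i^\top$ with independent uniform signs $\epsilon_i$. For $x\in\mathcal T$,
H\"older's inequality yields
\[
|v^\top x|=\frac{|(Hv)^\top Hx|}{b'}
\le\frac{\|Hv\|_4\,\|Hx\|_1^{1/2}\|Hx\|_2^{1/2}}{b'}\le\frac{\sqrt h\,\|Hv\|_4}{50\,b'^{3/4}} .
\]
Each entry of $Hv$ is a sum of $hb'$ independent signs, so $\E\|Hv\|_4\le(3h^2b'^3)^{1/4}$. Thus
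$\E Y\le h/8$, and $Y\le h/4$ with probability at least $1/2$.

For a unit vector $x$ we have $\E(C_ix)^2=1$ and $\E(C_ix)^4\le3$, whence $\E|C_ix|\ge1/\sqrt3$.
So $Y\le h/4$ implies $\|Cx\|_1\ge h/4$ on $\mathcal T$, and therefore
\[
\|Hx\|_1+\|Cx\|_1\ge h\|x\|_2/2500\qquad\text{for all }x\in\R^{b'} .
\]
Stack $H$ on $C$ and negate rows so that the first column is $\1$. Delete that column and the
all-ones first row of $H$, and replace $1$ by $0$ and $-1$ by $1$. Call the result $G$. For
$x=(-\1^\top z,z)$ we have $\|Hx\|_1+\|Cx\|_1=2\|Gz\|_1$ and $\|x\|_2\ge\|z\|_1/\sqrt b$. This
proves \eqref{eq:block}.

\emph{Step 2: the block size.} Let $\rho=n/N$. We choose a binary block $G$ with $b$ columns and
$m\le p$ rows such that
\begin{equation}\label{eq:size}
(\lceil N/b\rceil+2)\,m\le n\qquad\text{and}\qquad
\|Gz\|_1\ge2\kappa\delta^2\min\{p,\sqrt{p\rho}\}\,\|z\|_1\quad\text{for all }z .
\end{equation}
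If $\delta^2p<36$, the $1\times1$ matrix $G=(1)$ works. Otherwise let $b$ be the largest number of
the form $2^a-1$ with $b\le\max\{1,\delta p/(6\rho)\}$, let
$h=\lfloor\min\{\delta p/6,\ \delta\rho b/2\}\rfloor$, and take $G$ from Step 1.

Since $3b\ge2b+1>\delta p/(6\rho)$, we have $h\ge\lfloor\delta^2p/36\rfloor\ge\delta^2p/72$.
Together with $b\le\max\{1,p/\rho\}$ and \eqref{eq:block}, this gives the second part of
\eqref{eq:size}. Furthermore $m=b+h\le\delta p/3\le\delta n/6$, so
\[
(\lceil N/b\rceil+2)\,m\le N(1+h/b)+3m\le N+\delta n/2+\delta n/2=n .
\]
For bounded $p$ only finitely many block sizes occur, and good blocks can be stored in advance.

\emph{Step 3: equal column sums.} Place $\lceil N/b\rceil$ copies of $G$ along the diagonal, keep
$N$ columns, and add zero rows until there are $n-2m$ rows. This matrix satisfies the required
inequality and has at most $m$ ones per column. Complement its first $p-m$ rows, which exist
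because $p+m\le n$. This does not change $\|Az\|_1$ when $\1^\top z=0$, and all column sums now
lie in $[p-2m,p]$. Finally, append $2m$ binary rows that raise every column sum to $p$. Additional
rows cannot decrease $\|Az\|_1$. \qed

\end{document}
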